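# The State Diagrams Specifiable in the Hybrid Logic of Simple UML State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid modal logic $\mathcal M^\downarrow_{\mathcal D}$ was designed so that one sentence can describe one simple UML state machine. We ask which *families* of state diagrams a sentence can describe, where a diagram records the transitions between distinct control states. We answer this for single-sorted, term-generated CASL data types with at least two values. Over finite data, sentences with $k\ge2$ state variables, besides one for the initial state, describe exactly the families decidable in deterministic time $2^{O(n^k)}$, where $n$ is the number of states. Synthesis and verification yield the same families. With one such variable, the specifiable sets of state numbers are exactly those decidable in time polynomial in $n$. Over finite data, spectra are therefore closed under complement, and each further variable gives new ones. Over infinite data, the specifiable families are exactly the $\Sigma^1_1$ ones.

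## 1 Introduction

Rosenberger, Bensalem, Knapp, and Roggenbach [20] embed simple UML state machines into a hybrid modal logic $\mathcal M^\downarrow_{\mathcal D}$ and show that this logic is an institution. Two design decisions matter here. The binder of the logic names control states rather than configurations. And a configuration carries a *data name*, from which its data state is retrieved, so that hiding attributes does not merge configurations.

A sentence used as a requirement will usually admit many machines, with different diagrams of states and arrows. In this paper, we ask which families of diagrams arise from a single sentence $\rho$. There are three natural readings:

- *Specification:* the diagrams of the models of $\rho$.
- *Synthesis:* the diagrams that guards, effects, and auxiliary attributes can complete to a machine satisfying $\rho$.
- *Verification:* the diagrams that guarantee $\rho$ when all guards and effects are left as $\mathrm{true}$.

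We disregard self-loops, and we take the data type to be single-sorted and term-generated, with at least two values. The *width* of a sentence counts the state variables in simultaneous use, apart from one naming the initial state.

Over finite data and for every width $k\ge2$, all three readings give exactly the families decidable in deterministic time $2^{O(n^k)}$ (Thm. 1). In particular, for every such requirement there is another of the same width that can be implemented on precisely those diagrams on which the first cannot. For width 1 we determine the *spectra*, i.e., the sets of possible numbers of control states: they are the sets decidable in time $n^{O(1)}$ (Thm. 2). We deduce a strict width hierarchy, an unconditional lower bound for verification, and a strong failure of interpolation. Over infinite data, such as the natural numbers of [20], specification gives exactly $\Sigma^1_1$ and verification exactly $\Pi^1_1$ (Thm. 3).

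The two design decisions explain the finite case. Data names allow arbitrarily many configurations per control state, and each can store relations on the control states in the branching below it. As the binder cannot name configurations, they can be arranged as an alternating computation, but cannot be compared with one another.

Earlier work on this logic and its relatives [16,13,20,21] constructs sentences for individual transition systems or machines, and [3] gives a hybrid-dynamic sentence for the finite linear orders. We know of no earlier characterisation of the specifiable families. Our question is modelled on the spectrum problem [5]. First-order spectra are the sets in $\mathsf{NE}$ [14] and generalised spectra the classes in $\mathsf{NP}$ [7], so closure of spectra under complement, Asser's problem, amounts to $\mathsf{NE}=\mathsf{coNE}$. Variables are related to nondeterministic time in [10,15].

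The closest result is by Gottlob, Rudolph, and Šimkus [9]: weakly guarded rules with stratified negation capture $\mathsf{EXPTIME}$. There, too, anonymous elements carry relations on named ones. That class also arises from logics of programs and from fixed-point logics [22,1]. In contrast to these languages, $\mathcal M^\downarrow_{\mathcal D}$ has no relation symbols on the elements of interest, and all links must run along the diagram being described. We nevertheless obtain the exact exponent at every width $k\ge2$.

The proofs build on classical tools: type elimination [19], symmetry reduction [6], alternation and its modal encoding [4,8], stage comparison [18], and recurrence [12]. Representing counters by sets is familiar from first-order modal logics with counting or non-rigid constants [11,2].

Sect. 2 recalls the logic, and Sect. 3 defines the three families. Sect. 4 gives the decision procedures for finite data. In Sect. 5 we translate alternating programs into sentences. Sect. 6 combines both directions, and Sect. 7 lists what remains open.

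## 2 Background on Event/Data Systems

We recall the notions of [20] that we need.

### 2.1 Data, Structures, and Machines

We fix a finite, single-sorted CASL presentation $\mathit{Dt}$, consisting of first-order axioms and sort generation constraints, that has exactly one model up to isomorphism. Its carrier is $\mathcal D$. *Throughout, $|\mathcal D|\ge2$ and every value is denoted by a ground term.*

A *signature* $\Sigma$ consists of finitely many events $e(X)$ with parameters $X$, and finitely many attributes. A *data state* $\omega$ maps the attributes to $\mathcal D$. *State predicates* $\phi$ are first-order formulæ over attributes and parameters; *transition predicates* $\psi$ may also use primed attributes.

A *$\Sigma$-structure* $M$ has a set of configurations, each consisting of a control state and a data name that is labelled with a data state. It has a transition relation for each instantiated event $e(\beta)$, where $\beta:X\to\mathcal D$. Its initial configurations form a non-empty set with a common control state $c_0$, and every configuration is reachable from one of them. Data names are arbitrary, so in constructions we just give a control state and a data state for each configuration. $M$ is *input-enabled* if every configuration has an $e(\beta)$-successor for every $e(\beta)$.

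A *simple UML state machine* $U$ has finitely many control states, an initial control state, an initial state predicate, and finitely many transition specifications $(c,\phi,e(X),\psi,c')$, along which all control states are reachable. We always make idling loops explicit, so the guards $\phi$ for each state and event cover all cases. A structure is a *model* of $U$ if, up to renaming, it has the control states and initial control state of $U$, its initial data states satisfy the initial predicate, and the following holds for every configuration at $c$ and every $e(\beta)$:

- each specification $(c,\phi,e(X),\psi,c')$ whose guard holds is realised by an $e(\beta)$-transition that satisfies $\psi$ and leads to a configuration at $c'$;
- each outgoing $e(\beta)$-transition realises such a specification.

### 2.2 Formulæ and Satisfaction

Formulæ are given by
$$\chi ::= \phi \mid s \mid {\downarrow}s.\chi \mid (@^Fs)\chi \mid \Box^F\chi \mid \langle e(X)/\!\!/\psi\rangle\chi \mid \langle\!| e(X){:}\phi/\!\!/\psi|\!\rangle\chi \mid \neg\chi \mid \chi\lor\chi ,$$
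where $s$ is a state variable, $F$ is a set of events, and a free-standing $\phi$ has no parameters. At a configuration $\gamma$, under an assignment of control states to state variables:

- $\phi$ tests the data state, $s$ tests the control state, and ${\downarrow}s$ binds $s$ to the control state of $\gamma$;
- $\Box^F\chi$ holds if $\chi$ holds at the end of every, possibly empty, $F$-path from $\gamma$;
- $(@^Fs)\chi$ holds if every initial configuration satisfies $\Box^F(\neg s\lor\chi)$, which we call its *companion*;
- $\langle e(X)/\!\!/\psi\rangle\chi$ holds if, for some $\beta$, an $e(\beta)$-transition from $\gamma$ satisfies $\psi$ and leads to $\chi$;
- $\langle\!| e(X){:}\phi/\!\!/\psi|\!\rangle\chi$ requires such a transition for every $\beta$ satisfying $\phi$.

We omit $F$ if it contains all events, and write $\Diamond$ and $[e(X)/\!\!/\psi]$ for the duals. We regard $\mathrm{true}$ as a state predicate. A sentence holds in $M$ if it holds at all initial configurations.

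A *covering* $h:M\to M'$ is a map on configurations that preserves control and data states. It must map the initial configurations onto the initial configurations, and the $e(\beta)$-successors of each $\gamma$ onto those of $h(\gamma)$.

**Lemma 1.** *If there is a covering $h:M\to M'$, then $M$ and $M'$ satisfy the same sentences.*

*Proof.* Transitions, and hence $F$-paths, can be projected along $h$ and lifted from any preimage of their source. By induction on formulæ, $\gamma$ and $h(\gamma)$ thus satisfy the same formulæ under every assignment. For $@^F$, and for the claim itself, use that $h$ maps the initial configurations onto the initial configurations. ∎

## 3 State Diagrams of Sentences

### 3.1 Diagrams and Bare Machines

Fix a finite, non-empty set $E$ of event names. All signatures have exactly these event names; their parameters and attributes may vary from sentence to sentence.

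A *diagram* $G=(C,c_0,(\to_e)_{e\in E})$ has a finite set $C$ of states and irreflexive relations $\to_e$ of *arrows*, such that all states are reachable from $c_0$. We write $n=|G|=|C|$. A structure with finitely many control states *has the diagram* in which, for $c\ne c'$, there is an arrow $c\to_e c'$ iff some $e$-transition leads from a configuration at $c$ to one at $c'$. In the same way, a machine is *drawn as* the diagram given by its transition specifications. Self-loops are left out because UML adds idling loops silently. Coverings preserve diagrams.

*Example 1.* The machine *Counter* of [20] is drawn as the diagram with the arrows $s1\to_{\mathsf{inc}}s2$ and $s2\to_{\mathsf{reset}}s1$.

The *bare machine* $U_G$ over $\Sigma$ has initial predicate $\mathrm{true}$ and a specification $(c,\mathrm{true},e(X),\mathrm{true},c')$ whenever $c\to_ec'$ or $c=c'$. Its models are the structures with diagram $G$ that are *full*: whenever $c\to_ec'$ or $c=c'$, each configuration at $c$ has an $e(\beta)$-successor at $c'$ for every $\beta$. Full structures are input-enabled.

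A *family* is a class of diagrams closed under isomorphism. Algorithms receive a diagram as its adjacency matrices, with $c_0$ first. A $\Sigma$-sentence $\rho$ determines three families:

- $G\in\mathrm{Sat}(\rho)$ if $\rho$ has a model with diagram $G$.
- $G\in\mathrm{Syn}(\rho)$ if there is a machine drawn as $G$ that has a model, and all of whose models have diagram $G$ and satisfy $\rho$. The machine may add attributes to $\Sigma$, and its initial predicate must determine the data state.
- $G\in\mathrm{Ver}(\rho)$ if all models of $U_G$ satisfy $\rho$.

The *spectrum* of $\rho$ is $\mathrm{Spec}(\rho)=\{|G| \mid G\in\mathrm{Sat}(\rho)\}$.

### 3.2 Width

The initial control state is unique, so a variable naming it acts as a constant. We write every sentence as $\rho={\downarrow}s_0.\varrho$ with $s_0$ not bound again, adding a vacuous binder if necessary. By $\neg\rho$ we mean ${\downarrow}s_0.\neg\varrho$. The sentence has *width $k$* if each subformula has at most $k$ free state variables other than $s_0$.

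*Example 2.* The sentence
$${\downarrow}s_0.\Box{\downarrow}s.[e/\!\!/\mathrm{true}]\big(s\lor{\downarrow}t.(@s)[e/\!\!/\mathrm{true}](s\lor t)\big)$$
has width 2. Each of its three families consists of the diagrams in which at most one $e$-arrow leaves each state.

The formula $\mathsf A\chi=(@s_0)\Box\chi$ says that $\chi$ holds at all configurations. If the free variables of $\chi$ are among $s_0,\dots,s_k$, its *closure* is
$$\mathsf A{\downarrow}s_1.\,\mathsf A{\downarrow}s_2.\cdots\mathsf A{\downarrow}s_k.\,\mathsf A\chi .$$
The closure says that $\chi$ holds at all configurations for all values of $s_1,\dots,s_k$. The arrows of the diagram are defined by
$$\mathrm{arr}_e(s,t)=\neg\mathsf A\neg\big(s\land\neg t\land\langle e(X)/\!\!/\mathrm{true}\rangle t\big).$$

**Lemma 2.** *For every $\rho$ of width $k\ge2$ there is a $\rho^\sharp$ of width $k$ such that $\mathrm{Ver}(\rho)$ is the complement of $\mathrm{Sat}(\rho^\sharp)$.*

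*Proof.* Fullness is expressed by the closure $\mathrm{full}$ of
$$\textstyle\bigwedge_e\big(s_1\land(s_2\lor\mathrm{arr}_e(s_1,s_2))\to\langle\!|e(X){:}\mathrm{true}/\!\!/\mathrm{true}|\!\rangle s_2\big).$$
The models of $\rho^\sharp={\downarrow}s_0.(\mathrm{full}\land\neg(@^\emptyset s_0)\varrho)$ are the full structures in which some initial configuration violates $\rho$. ∎

## 4 Deciding Diagrams over Finite Data

In this section $\mathcal D$ is finite. Using ground terms, we replace $\langle\!|e(X){:}\phi/\!\!/\psi|\!\rangle\chi$ by the equivalent formula
$$\textstyle\bigwedge_\beta\big(\phi[\beta]\to\langle e(X)/\!\!/X=\beta\land\psi\rangle\chi\big).$$
This does not change the width.

### 4.1 Types

Let $\Phi$ be a finite set of formulæ that do not bind $s_0$, closed under subformulæ and companions. Fix a finite set $C$ and $c_0\in C$. An *instance* $\chi[v]$ is a formula $\chi\in\Phi$ with an assignment $v$ of its free variables in $C$, where $s_0$ is always assigned $c_0$. Instances can be evaluated in any structure whose control states lie in $C$, even if some elements of $C$ do not occur in it.

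A *type* $u$ consists of a control state $c\in C$, a data state $\omega$, and a set of instances, which we also denote by $u$. This set respects $\neg$ and $\lor$, and for formulæ in $\Phi$:

- $\phi\in u$ iff $\omega$ satisfies $\phi$, and $s[v]\in u$ iff $v(s)=c$;
- $({\downarrow}s.\chi)[v]\in u$ iff $\chi[v\{s\mapsto c\}]\in u$;
- $(\Box^F\chi)[v]\in u$ implies $\chi[v]\in u$.

The type of a configuration collects the instances true there. There is an *$e(\beta)$-step* from $u$ to $u'$ if, again for formulæ in $\Phi$:

- (S1) $u$ and $u'$ contain the same $@$-instances;
- (S2) $(\Box^F\chi)[v]\in u$ and $e\in F$ imply $(\Box^F\chi)[v]\in u'$;
- (S3) if $\chi[v]\in u'$ and $\psi$ holds for $\beta$ and the two data states, then $(\langle e(X)/\!\!/\psi\rangle\chi)[v]\in u$.

A set $W$ of types is *saturated* if every $u\in W$ satisfies:

- (W1) for each instance $(\langle e(X)/\!\!/\psi\rangle\chi)[v]\in u$, some $e(\beta)$-step satisfying $\psi$ leads from $u$ to a type in $W$ containing $\chi[v]$;
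- (W2) for each instance $(\Box^F\chi)[v]\notin u$, some path of $F$-steps within $W$ leads from $u$ to a type not containing $\chi[v]$.

Starting from all types and repeatedly deleting those that violate (W1) or (W2) yields the largest saturated set $W_\infty$.

A non-empty $I\subseteq W_\infty$ is *coherent* if all its types have control state $c_0$ and, for every $@$-instance $\alpha$ and every $u\in I$, we have $\alpha\in u$ iff all types in $I$ contain the companion of $\alpha$.

**Lemma 3.**

1. *If $M$ has control states in $C$ and initial control state $c_0$, then the types of its initial configurations form a coherent set.*
2. *Every coherent $I$ is the set of initial configurations of a structure $M_I$ whose configurations are types, each being its own type in $M_I$.*

*Proof.* (1) Transitions of $M$ induce steps between types; for (S1), note that the truth of an $@$-instance does not depend on the configuration. So the types occurring in $M$ form a saturated set, which lies in $W_\infty$. Coherence restates the semantics of $@^F$.

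(2) Let $M_I$ consist of the types reachable from $I$ by steps within $W_\infty$, with all steps as transitions. We show by induction that an instance holds at $u$ iff it belongs to $u$, counting an $@$-formula as larger than its companion.

Atoms, connectives, and binders are covered by the definition of types. A diamond in $u$ is true by (W1), and a true diamond is in $u$ by (S3). A box in $u$ is true by (S2) and the last clause for types, and a box outside $u$ is false by (W2). By (S1), $u$ has the same $@$-instances as some type in $I$. Hence it contains such an instance iff all of $I$ contains the companion. By the induction hypothesis, this is the case iff the instance is true. ∎

For $\rho={\downarrow}s_0.\varrho$, let $\Phi_\rho$ be generated by $\varrho$, the formula $\Diamond s$, and the *arrow formulæ* $\Diamond(s\land\langle e(X)/\!\!/\mathrm{true}\rangle t)$. The types of the initial configurations then determine whether $\rho$ holds, which control states occur, and what the arrows are. If $\rho$ has width $k\ge2$, there are $O(n^k)$ instances and $2^{O(n^k)}$ types.

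### 4.2 From Types to Machines and Algorithms

**Lemma 4.** *$G\in\mathrm{Syn}(\rho)$ iff $\rho$ has an input-enabled model with diagram $G$ and a single initial configuration. For $\rho$ of width $k\ge2$, $O(n^k)$ auxiliary attributes suffice.*

*Proof.* Let $U$ witness $G\in\mathrm{Syn}(\rho)$, and take a model of $U$. Its initial configurations agree in control and data state. Add a fresh configuration with these states and with all their outgoing transitions, make it the only initial one, and delete what is unreachable. Only former initial configurations can be lost, so all control states survive and the result is a model of $U$. It is therefore input-enabled, has diagram $G$, and satisfies $\rho$. Now forget the auxiliary attributes.

Conversely, conjoin to $\varrho$ the formula $\Box\bigwedge_e\langle\!|e(X){:}\mathrm{true}/\!\!/\mathrm{true}|\!\rangle\mathrm{true}$, which expresses input-enabledness. By Lem. 3 with a singleton $I$, we may assume that the given model $M$ has $2^{O(n^k)}$ configurations. Give these distinct codes in $O(n^k)$ new attributes. Let the predicate $\delta_\gamma$ fix all attributes to the data state and the code of $\gamma$, and let $\delta'_\gamma$ be its primed version.

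The machine $U$ has initial predicate $\delta_{\gamma_0}$, where $\gamma_0$ is the initial configuration. For each $e(\beta)$-transition of $M$ from $\gamma_1$ at $c_1$ to $\gamma_2$ at $c_2$, it has the specification
$$(c_1,\ \delta_{\gamma_1}\land X=\beta,\ e(X),\ \delta'_{\gamma_2},\ c_2).$$
Idling loops cover the remaining cases. Then $U$ is drawn as $G$, and $M$ with the codes is a model of $U$.

In any model of $U$, induction along paths shows that each configuration has the control state, data state, and code of a unique $\gamma$. No idling loop fires, since $M$ is input-enabled. The resulting map is a covering. So the model has diagram $G$, and it satisfies $\rho$ by Lem. 1. ∎

**Lemma 5.** *Let $\rho$ have width $k$.*

1. *If $k\ge2$, then $\mathrm{Sat}(\rho)$, $\mathrm{Syn}(\rho)$, $\mathrm{Ver}(\rho)$, and $\mathrm{Spec}(\rho)$ are decidable in time $2^{O(n^k)}$.*
2. *If $k=1$, then $\mathrm{Spec}(\rho)$ is decidable in time $n^{O(1)}$.*

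*Proof.* (1) Compute $W_\infty$ for $\Phi_\rho$. Call $u\in W_\infty$ *admissible* if it

- has control state $c_0$ and contains $\varrho$,
- contains the companions of its $@$-instances, and
- contains no arrow instance for an $e$ and states $c\ne c'$ with $c\not\to_ec'$.

By Lem. 3, $G\in\mathrm{Sat}(\rho)$ iff there is a non-empty set $I$ of admissible types, all with the same $@$-instances, such that:

- (a) for each $@$-instance that they lack, some type in $I$ lacks its companion;
- (b) for each state and each arrow of $G$, some type in $I$ contains the corresponding instance of $\Diamond s$ or of the arrow formula.

Both conditions are preserved when $I$ grows. It therefore suffices to group the admissible types by their $@$-instances and test each whole group. All this takes time polynomial in the number of types.

For $\mathrm{Syn}(\rho)$, conjoin input-enabledness and test the singletons $I$, by Lem. 4. For $\mathrm{Ver}(\rho)$, use Lem. 2. For $\mathrm{Spec}(\rho)$, omit the arrow formulæ and all conditions on arrows.

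(2) We run the algorithm for $\mathrm{Spec}(\rho)$ up to symmetry. An instance now involves at most one state besides the value of $s_0$. So a type consists of a bounded amount of information together with a colouring of $C$ from a fixed finite palette. The colour of $c$ records whether $c$ is the control state and which instances $\chi[c]$ are present.

The permutations of $C$ fixing $c_0$ act on types and preserve steps. For a triple $(u,u',c)$, give each state a combined colour: its colours in $u$ and $u'$, whether it is $c$, and whether it is $c_0$. The orbit of the triple is determined by the bounded information and the number of states of each combined colour. Hence there are $n^{O(1)}$ orbits. In polynomial time we can list representatives and find the orbit of a given triple. The same holds for shorter tuples.

Every set used by the algorithm is an invariant set of such tuples. It is obtained from directly checkable conditions by Boolean operations, quantification over a coordinate, and monotone iteration:

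- (W1) has the form "for all $c$ there is a $u'$".
- For (W2) we compute, for each $\Box^F\chi$, the least set $Z\subseteq W\times C$ that contains $(u,c)$ if $\chi[c]\notin u$, or if an $F$-step leads from $u$ to some $u'$ with $(u',c)\in Z$.
- The final test asks for an admissible $u$ such that, for each relevant formula and each $c$, some admissible $u'$ with the same $@$-instances witnesses (a) or (b).

Each operation takes polynomial time on lists of orbits, and each iteration changes at least one orbit per round. ∎

## 5 Representing Alternating Programs in $\mathcal M^\downarrow_{\mathcal D}$

Now $\mathcal D$ may be finite or infinite. We define a small programming language over diagrams and translate it into the logic without adding states or arrows to the diagram.

### 5.1 Programs and Runs

For $k\ge1$, a *$k$-program* has finitely many *locations*, *pointers* $p,q,\dots$ ranging over $C$, Boolean *arrays* $T$ indexed by $C^r$ with $1\le r\le k$, and *data variables* $a,b,\dots$ ranging over $\mathcal D$. Each location carries one instruction:

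- $\mathtt{or}$ and $\mathtt{and}$ have two successor locations and change nothing else;
- $\mathtt{guess}\ p$, $\mathtt{guess}\ a$, and $\mathtt{forall}\ a$ assign an arbitrary value;
- $T[p_1,\dots,p_r]:=i$ writes a bit $i\in\{0,1\}$;
- $\mathtt{assert}\ \alpha$ continues only if $\alpha$ holds.

The last three kinds have one successor location. An assertion is $T[p_1,\dots,p_r]=i$, or $T\equiv i$ (all entries are $i$), or $p=c_0$, or a first-order formula over the data variables. If $k\ge2$, it may also be $p\to_eq$ or $p\not\to_eq$.

A *store* gives a location and values for all pointers, arrays, and data variables. Its *successors* are the possible results of its instruction; a failed assertion has none. There is a start location $\ell_0$, which is never re-entered, and optionally a *recurrent* location $\ell_*$. A *run* from a store is a directed graph with vertices labelled by stores, all reachable from a root labelled by that store, such that:

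- (R1) every edge leads from a store to one of its successors;
- (R2) every vertex has an outgoing edge, and at $\mathtt{and}$ and $\mathtt{forall}$ it has one for each successor store;
- (R3) from every vertex at $\ell_*$, a non-empty path leads to a vertex at $\ell_*$.

The program *accepts* $G$ if it has a run from some store at $\ell_0$ with all arrays $0$. A branch accepts by looping for ever and rejects by asserting $\mathrm{false}$.

Pointers can be compared by writing and reading a unary scratch array. Assignments are guesses followed by assertions, and conditionals use $\mathtt{or}$ with complementary assertions. The negation of $T\equiv i$ is checked by guessing an entry.

*Example 3.* A unary array serves as a counter with range $0,\dots,n$, its value being the number of ones. It is incremented by $\mathtt{guess}\ p;\ \mathtt{assert}\ T[p]=0;\ T[p]:=1$, decremented symmetrically, and tested by $T\equiv0$ and $T\equiv1$. A 1-program that increments twice per round until $T\equiv1$ accepts the diagrams with an even number of states.

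### 5.2 The Translation

Let $P$ be a $k$-program. We give every event one parameter $x$. The attributes are the data variables of $P$, together with enough further attributes to express the following *tags* as mutually exclusive, satisfiable state predicates; here we use $|\mathcal D|\ge2$. There is a tag $\ell$ for each location, a tag $\mathrm{tup}_T$ for each array or pointer $T$, and there are tags $\mathrm{end}_1,\dots,\mathrm{end}_k$ and $\mathrm{plain}$.

Put $\mathrm{main}=\bigvee_\ell\ell$ and $\langle\cdot\rangle\chi=\bigvee_e\langle e(x)/\!\!/\mathrm{true}\rangle\chi$. Write $[\cdot]$ for the dual, and let $\mathsf N\chi=[\cdot](\mathrm{main}\to\chi)$. Treating pointers as unary arrays, define
$$T(s_1,\dots,s_r)=\langle\cdot\rangle\Big(\mathrm{tup}_T\land\bigwedge_{j\le r}\Diamond(\mathrm{end}_j\land s_j)\Big).$$
In every structure, this formula defines an $r$-ary relation on the control states at each configuration. It uses no binder.

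The sentence $\rho_P$ is ${\downarrow}s_0.\varrho_P$, where $\varrho_P$ is the conjunction of $\ell_0$ and the closures of the following formulæ.

**(A1)** $\neg\mathrm{main}\to[\cdot]\neg\mathrm{main}$, and $\ell_0\to\neg T(\bar s)$ for each array $T$.

**(A2)** For each pointer $p$:
$$\mathrm{main}\to\langle\cdot\rangle(\mathrm{tup}_p\land\Diamond\mathrm{end}_1),\qquad \mathrm{main}\land p(s_1)\to[\cdot]\big(\mathrm{tup}_p\to\Box(\mathrm{end}_1\to s_1)\big).$$

**(A3)** For each $\ell$ with set $L$ of successor locations: $\ell\to\langle\cdot\rangle\mathrm{main}\land\mathsf N\bigvee L$. If $\ell$ carries $\mathtt{and}$, also $\ell\to\bigwedge_{\ell'\in L}\langle\cdot\rangle\ell'$. If $\ell$ carries $\mathtt{forall}\ a$, also $\ell\to\langle\!|e(x){:}\mathrm{true}/\!\!/a'=x|\!\rangle\mathrm{main}$ for one fixed $e$.

**(A4)** For each $\ell$ and each data variable $a$ not assigned at $\ell$: $\ell\to\bigwedge_e[e(x)/\!\!/a'\ne a]\neg\mathrm{main}$.

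**(A5)** For each $\ell$ and each array or pointer $T$ not guessed at $\ell$:
$$\ell\to\big(\eta\to\mathsf N\,T(\bar s)\big)\land\big(\neg\eta\to\mathsf N\neg T(\bar s)\big).$$
Here $\eta$ is $T(\bar s)\lor\bigwedge_jp_j(s_j)$ if $\ell$ carries $T[\bar p]:=1$. It is $T(\bar s)\land\neg\bigwedge_jp_j(s_j)$ if $\ell$ carries $T[\bar p]:=0$, and $T(\bar s)$ otherwise.

**(A6)** For each $\ell$ carrying an assertion, the matching formula below, where $\pm$ is a negation for $i=0$ and for $\not\to_e$, and is empty otherwise.

| Assertion | Formula |
|---|---|
| $T[\bar p]=i$ | $\ell\land\bigwedge_jp_j(s_j)\to\pm T(\bar s)$ |
| $T\equiv i$ | $\ell\to\pm T(\bar s)$ |
| $p=c_0$ | $\ell\to p(s_0)$ |
| $\phi$ | $\ell\to\phi$ |
| $p\to_eq$, $p\not\to_eq$ | $\ell\land p(s_1)\land q(s_2)\to\pm\mathrm{arr}_e(s_1,s_2)$ |

**(A7)** $\ell_*\to\langle\cdot\rangle\Diamond\ell_*$, if there is a recurrent location.

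Only $s_0,\dots,s_k$ occur, so $\rho_P$ has width $k$.

**Lemma 6.** *Let $P$ be a $k$-program and $G$ a diagram.*

1. *If some initial configuration of a structure with diagram $G$ satisfies $\rho_P$, then $P$ accepts $G$.*
2. *If $P$ accepts $G$, then $\rho_P$ has a full model with diagram $G$ and a single initial configuration.*

*Hence $\mathrm{Sat}(\rho_P)$ is the family accepted by $P$, and $\mathrm{Ver}(\neg\rho_P)$ is its complement.*

*Proof.* (1) Let $\gamma_0$ be that initial configuration. The formulæ (A1)–(A7) hold everywhere under all assignments. Read each configuration satisfying $\mathrm{main}$ as a store: the tag gives the location, the attributes give the data variables, and the formulæ $T(\bar s)$ give the arrays and pointers. By (A2), each pointer has exactly one value.

Consider the main configurations reachable from $\gamma_0$, with the transitions between them. By (A1), a path ending in a main configuration passes only through main configurations, and all arrays are $0$ at $\gamma_0$. Along each edge, (A3) makes the location change correctly, (A4) the data variables, and (A5) the arrays and pointers. By (A6), all assertions succeed. This gives (R1).

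A successor store at $\mathtt{and}$ is determined by its location, and one at $\mathtt{forall}\ a$ by the value of $a$. So (A3) gives (R2). Finally, (A7) gives (R3).

(2) Given a run, take the following configurations.

- Each vertex is a configuration at $c_0$, tagged with its location and carrying its data variables. The root is the initial configuration.
- For each vertex, each array or pointer $T$, and each tuple $(c_1,\dots,c_r)$ that $T$ contains there, the vertex has a fresh successor at $c_0$ tagged $\mathrm{tup}_T$. For each $j\le r$, a fresh path leads from this successor along arrows of $G$ to $c_j$ and then takes one more step within $c_j$. Its last configuration is tagged $\mathrm{end}_j$, and its other new configurations are tagged $\mathrm{plain}$.
- For each $c\in C$ there is a configuration $\hat c$ at $c$, tagged $\mathrm{plain}$.

The edges of the run, and the other steps just described that stay within a control state, are transitions for all $e(\beta)$. A step along an $e$-arrow is a transition for that $e$ and all $\beta$. In addition, whenever $c\to_ed$ or $c=d$, every configuration at $c$ has a transition to $\hat d$ for that $e$ and all $\beta$.

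All configurations are reachable, and the structure is full with diagram $G$. From the configuration created for $(c_1,\dots,c_r)$, exactly one configuration tagged $\mathrm{end}_j$ is reachable for each $j\le r$, and it lies at $c_j$. So at each vertex, $T(\bar s)$ defines exactly the stored value of $T$, and (A2) holds. No transition leads from a non-main configuration to a main one, and only the root is at $\ell_0$; this gives (A1). Conditions (R1) and (R2) give (A3)–(A6), and (R3) gives (A7).

For the last claim, note that $G\notin\mathrm{Ver}(\neg\rho_P)$ iff some initial configuration of a full structure with diagram $G$ satisfies $\rho_P$. ∎

## 6 Characterising the Specifiable Diagrams

For $k\ge2$, our programs begin by numbering the states. They set a pointer $p$ to $c_0$ and $\mathit{Seen}[p]:=1$, and then repeat the following until $\mathit{Seen}\equiv1$:
$$\mathtt{guess}\ q;\quad\mathtt{assert}\ \mathit{Seen}[q]=0;\quad\mathit{Seen}[q]:=1;\quad\mathit{Next}[p,q]:=1;\quad p:=q .$$
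This *prologue* terminates on every branch. Its possible results are the successor relations $\mathit{Next}$ of the linear orders on $C$ that start with $c_0$. Afterwards, pointers can be moved up and down this order by guessing and asserting.

### 6.1 Finite Data

We use the theorem of Chandra, Kozen, and Stockmeyer [4]: for a space bound $f$ that is at least logarithmic, deterministic time $2^{O(f)}$ equals alternating space $O(f)$. Our bounds are space-constructible, so a step counter lets us assume that all computation paths halt.

**Lemma 7.**

1. *For $k\ge2$, every family decidable in time $2^{O(n^k)}$ is the family accepted by a $k$-program.*
2. *If a set $S$ of positive integers is decidable in time $n^{O(1)}$, then $\{G\mid |G|\in S\}$ is the family accepted by a 1-program.*

*Proof.* (1) Take an alternating Turing machine for the family with read-only input, work space $O(n^k)$, and only halting paths. With a larger alphabet, $n^k$ cells suffice.

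After the prologue, index the cells by $C^k$ in lexicographic order. Their contents occupy a fixed number of $k$-ary arrays, and the work head is a $k$-tuple of pointers. The input head consists of two pointers and an event name kept in the location, and the input is read by arrow assertions. Existential and universal branching become $\mathtt{or}$ and $\mathtt{and}$.

Each machine step is simulated by a terminating piece of program. As all computation paths halt, the simulation has a run iff the machine accepts. The family is closed under isomorphism, so the guessed order does not matter.

(2) Take an alternating machine accepting $\{1^n\mid n\in S\}$ in logarithmic space, with only halting paths, and use the counters of Ex. 3. The head positions are kept in counters and in the location. The work tape splits into a fixed number of blocks of $\lfloor\log_2(n+1)\rfloor$ bits, each stored as a number at most $n$. Single bits are read and written by repeated halving and doubling with auxiliary counters. Branching is treated as in (1). ∎

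**Theorem 1.** *Let $\mathcal D$ be finite and $k\ge2$. For a family $K$ of diagrams, the following are equivalent:*

1. *$K$ is decidable in deterministic time $2^{O(n^k)}$.*
2. *$K=\mathrm{Sat}(\rho)$ for some sentence $\rho$ of width $k$.*
3. *$K=\mathrm{Syn}(\rho)$ for some sentence $\rho$ of width $k$.*
4. *$K=\mathrm{Ver}(\rho)$ for some sentence $\rho$ of width $k$.*

*Proof.* Each of (2)–(4) implies (1) by Lem. 5. Assume (1). By Lem. 7 there are $k$-programs $P$ accepting $K$ and $Q$ accepting its complement. Lem. 6 gives $\mathrm{Sat}(\rho_P)=K=\mathrm{Ver}(\neg\rho_Q)$. Full structures are input-enabled, so Lems. 4 and 6 give $\mathrm{Syn}(\rho_P)=K$. ∎

**Theorem 2.** *Let $\mathcal D$ be finite. A set of positive integers is the spectrum of a sentence of width 1 iff it is decidable in time $n^{O(1)}$. For $k\ge2$, it is the spectrum of a sentence of width $k$ iff it is decidable in time $2^{O(n^k)}$.*

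*Proof.* Lem. 5 gives the upper bounds. Conversely, for a set $S$ within the bound, apply Lems. 7 and 6 to $\{G\mid|G|\in S\}$. There are diagrams of every positive size, so the resulting spectrum is $S$. ∎

**Corollary 1.** *Let $\mathcal D$ be finite.*

1. *For every $k\ge1$, the spectra of width $k$ are closed under complement and are properly included in those of width $k+1$.*
2. *The spectra of width 1 are exactly the first-order spectra iff $\mathsf E=\mathsf{NE}$.*
3. *For every $k\ge2$, there is a sentence of width $k$ that no algorithm verifies on all bare machines in time $2^{o(n^k)}$.*

*Proof.* In terms of the length $m$ of $n$ in binary, the classes of Thm. 2 are $\mathsf E=\mathsf{DTIME}(2^{O(m)})$ and $\mathsf{DTIME}(2^{O(2^{km})})$. They are closed under complement, and the time hierarchy theorem separates them. This proves (1). Part (2) follows since the first-order spectra are the sets in $\mathsf{NE}$ [14].

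The hierarchy theorem also gives a set $S$ decidable in time $2^{O(n^k)}$ but not in time $2^{o(n^k)}$. For (3), apply Thm. 1(4) to $\{G\mid|G|\in S\}$. ∎

The machines in (3) have only $O(n)$ pairs of a control state and a data state. If configurations were just such pairs, every $\mathrm{Sat}(\rho)$ would be in $\mathsf{NP}$ and every $\mathrm{Ver}(\rho)$ in $\mathsf{coNP}$. The lower bounds thus rely on data names.

Closure under complement also has a consequence for the institution.

**Corollary 2.** *Let $\mathcal D$ be finite. There are sentences $\rho_1,\rho_2$ of width 2, with the same events and disjoint attributes, such that $\rho_1$ entails $\rho_2$, but no attribute-free sentence $\theta$ is entailed by $\rho_1$ and entails $\rho_2$. This remains so if $\theta$ may be any property of attribute-free structures that is invariant under coverings and decidable in polynomial time on finite structures.*

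*Proof.* Let $S$ be decidable in time $2^{O(n^2)}$ but not in time $n^{O(1)}$. Let $P$ and $Q$ be the 2-programs of Lem. 7 for $|G|\in S$ and $|G|\notin S$, translated with disjoint attributes. Let $\ell_1$ be the location following the prologue of $P$, and put
$$\rho_1={\downarrow}s_0.(\varrho_P\land\Diamond\ell_1),\qquad\rho_2=\neg\rho_Q .$$

Reading configurations as stores, as in Lem. 6(1), does not need finitely many control states. In a model of $\rho_1$, the array $\mathit{Seen}$ is filled along a finite path, so there are only finitely many. Their number then lies in $S$. By Lem. 6(1), no initial configuration satisfies $\rho_Q$. Thus $\rho_1$ entails $\rho_2$.

Attribute-free sentences are properties of the stated kind, by Lem. 1 and since a fixed sentence has polynomially many instances. Suppose that such a property $\theta$ interpolates. Let $G^\circ$ be the full attribute-free structure with diagram $G$ and one configuration per state. Every full structure with diagram $G$ covers $G^\circ$ once its attributes are forgotten.

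If $|G|\in S$, Lem. 6(2) gives such a structure satisfying $\rho_1$, so $G^\circ$ has $\theta$. Otherwise it gives one violating $\rho_2$, so $G^\circ$ does not have $\theta$. This decides $S$ in time $n^{O(1)}$, a contradiction. ∎

### 6.2 Infinite Data

Let $\mathcal D$ be infinite. The data type need not provide arithmetic, so we build counters from its terms. The *height* $h(d)$ is the least height of a ground term denoting $d$, where constants have height $0$. A *decomposition* of $d$ is a true equation $d=f(d_1,\dots,d_m)$, with an operation symbol $f$ and $m\ge0$. It is *optimal* if all $h(d_i)<h(d)$.

Every value has an optimal decomposition. If $h(d)>0$, every decomposition of $d$ has an argument of height at least $h(d)-1$. Each height is attained by finitely many values, so heights are unbounded. Passing to arguments of optimal decompositions then shows that every height occurs.

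Let $\mathrm{LEQ}(a,b)$ be the following program loop.

1. Guess a decomposition $a=f(a_1,\dots,a_m)$.
2. Branch universally over all decompositions $b=g(b_1,\dots,b_{m'})$ and all $i\in\{1,\dots,m\}$.
3. Guess $j\in\{1,\dots,m'\}$, rejecting if there is none, and repeat with $(a,b):=(a_i,b_j)$.

Step 2 uses $\mathtt{and}$ for $g$ and $i$, and $\mathtt{forall}$ for the arguments of $g$. A branch accepts if the equation for $b$ is false or if $m=0$.

**Lemma 8.** *$\mathrm{LEQ}(a,b)$ has a run iff $h(a)\le h(b)$. Consequently, programs can maintain unbounded counters with increment, decrement, and zero test.*

*Proof.* Given a run, we use induction on $h(b)$. Follow the run to a guessed decomposition of $a$ and then to an optimal decomposition of $b$. For each $i$ there is a $j$ with a run from $(a_i,b_j)$, so $h(a_i)\le h(b_j)<h(b)$. Hence $h(a)\le h(b)$.

Conversely, let $h(a)\le h(b)$. Guess an optimal decomposition of $a$. If it has an argument $a_i$, then $h(b)>0$, so every decomposition of $b$ has an argument with $h(b_j)\ge h(b)-1\ge h(a_i)$. Guessing this $j$ maintains the inequality, and no branch rejects.

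Now $h(b)=h(a)+1$ holds iff some decomposition of $b$ has all arguments of height at most $h(a)$, and every decomposition of $b$ has an argument of height at least $h(a)$. Using $\mathrm{LEQ}$, we obtain a program that has a run exactly in this case.

Let a data variable $a$ represent the number $h(a)$. The zero test compares $a$ with the constants. To increment, guess $b$ and split by $\mathtt{and}$. A side branch, which never returns, checks $h(b)=h(a)+1$, while the main branch continues with $a:=b$. Decrementing is symmetric. ∎

**Theorem 3.** *Let $\mathcal D$ be infinite. A family is of the form $\mathrm{Sat}(\rho)$ iff it is $\Sigma^1_1$, and of the form $\mathrm{Ver}(\rho)$ iff it is $\Pi^1_1$. In both cases width 2 suffices.*

*Proof.* The set $\mathcal D$ is countable, and being a model of $\rho$ with diagram $G$ is expressible in $L_{\omega_1\omega}$. By the downward Löwenheim–Skolem theorem, $G\in\mathrm{Sat}(\rho)$ iff there are a countable model of $\mathit{Dt}$ and a countable structure over it that has diagram $G$ and satisfies $\rho$. Generation constraints, reachability, and satisfaction of a fixed formula are arithmetical in codes of these objects. So $\mathrm{Sat}(\rho)$ is $\Sigma^1_1$, and $\mathrm{Ver}(\rho)$ is $\Pi^1_1$ by Lem. 2.

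Conversely, let $K$ be $\Sigma^1_1$. By Kleene's normal form there is a decidable $R$ with
$$G\in K\iff\exists f\in\mathbb N^{\mathbb N}\ \forall m.\ R\big(\ulcorner G\urcorner,\langle f(0),\dots,f(m-1)\rangle\big),$$
where $\ulcorner G\urcorner$ codes the adjacency matrices under any numbering that starts with $c_0$.

Counter programs compute all recursive functions [17], so Lem. 8 provides the following 2-program $P$. It executes the prologue, reads $\ulcorner G\urcorner$ into a counter, and initialises an empty sequence $w$. At the recurrent location $\ell_*$ it evaluates $R(\ulcorner G\urcorner,w)$ and rejects if this fails. Otherwise it guesses a number by repeated increments, appends it to $w$, and returns to $\ell_*$.

A witness $f$ yields a run whose main branch visits $\ell_*$ infinitely often. Conversely, every run reaches $\ell_*$, as the main branch up to there terminates. By (R3), it contains a path visiting $\ell_*$ infinitely often. This path enters no side branch, and its counter operations are correct because the side branches have runs. The numbers guessed along it form a witness $f$.

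Thus $P$ accepts $K$. By Lem. 6, $K=\mathrm{Sat}(\rho_P)$, and the complement of $K$ is $\mathrm{Ver}(\neg\rho_P)$. ∎

## 7 Conclusions and Future Work

For single-sorted, term-generated data types with at least two values, the families of state diagrams specifiable in $\mathcal M^\downarrow_{\mathcal D}$ depend only on whether the data type is finite. They are the $\mathsf{EXPTIME}$ families if it is, and the $\Sigma^1_1$ families if it is not. In the finite case, the width determines the exponent from width 2 on, and specification, synthesis, and verification have the same expressive power.

Two cases are not settled here. At width 1 we have characterised the spectra over finite data, but not the families of diagrams. Over infinite data we have not characterised the families $\mathrm{Syn}(\rho)$.

It would also be of interest to treat data types that are not term-generated, such as a pure set or a dense order, and to ask the same question for the communicating state machines of [21].
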